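# Bulk, Edge and Tail of the Spectrum of a Lattice Particle in a Weak Random Imaginary Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tight-binding Hamiltonian in dimension $d\ge2$ with an i.i.d. imaginary potential of variance $\gamma\to0$, uniformly in the system size $L\ge\gamma^{-4}$. Let $x$ be an energy inside the band, with $x\ne0$ if $d=2$, and let $\nu(x)$ be the clean density of states. For sub-Gaussian disorder with a bounded density, we prove that the eigenvalues $x+iy$ fill the strip $|y|<1/\tau=2\pi\gamma\nu(x)$ with density $(4\pi\gamma)^{-1}$, as predicted by Izyumov and Simons. For Gaussian disorder, the density at distances of order $\gamma$ outside the strip is stretched-exponentially small. In two dimensions, for $|x|\ne2$, we find its exponent there:
$$-\log\rho\simeq \frac{\mathcal I}{\gamma}\Big[\frac{|x|(16-x^2)}{8}\Big(|y|-\frac1{2\tau}\Big)\Big]^{1/2},$$
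where $\mathcal I$ is an absolute constant defined by a variational problem. This exponent is of order $\gamma^{-1/2}$, whereas isotropic instantons suggest $\gamma^{-1}$, and it does not vanish at the edge of the strip.

---

A particle in a random imaginary potential is one of the simplest non-Hermitian disordered systems. It models self-repelling polymers, the dephasing of diffusing spins [1,2], and waves in a medium with random gain and loss. From the saddle point of a supersymmetric field theory, Izyumov and Simons [1] predicted that weak disorder spreads the eigenvalues evenly over a thin region with a sharp boundary. Later work asked how rare fluctuations populate the exterior of this region [2–4]. Here we prove the prediction on the lattice in every dimension $d\ge2$. For the square lattice with Gaussian disorder, the model simulated in [1], we also determine the exponent of the tail that adjoins the boundary.

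On the torus $(\mathbb Z/L\mathbb Z)^d$ we consider
$$H=A+iV,\qquad (A\psi)(n)=-\sum_{|m-n|=1}\psi(m),\qquad V_n=\sqrt\gamma\,\xi_n .\tag{1}$$
The $\xi_n$ are i.i.d. real sub-Gaussian variables with mean zero, variance one and a bounded density. The dispersion is $\varepsilon(k)=-2\sum_j\cos k_j$, and $\nu(\cdot)$ is its density of states. The eigenvalues $z_j$ of $H$ define the measure $\rho=L^{-d}\,\mathbb E\sum_j\delta_{z_j}$. Throughout, $\gamma$ is small, $x$ is fixed, $\nu=\nu(x)$, and
$$d\ge2,\qquad |x|<2d,\qquad x\neq0\ \text{ if }d=2,\qquad L\ge\gamma^{-4}.\tag{2}$$
All estimates are uniform in $L$, so the volume may be sent to infinity first.

**Theorem 1 (bulk).** *Assume (2). For $f\in C^2(\mathbb C)$ supported in a fixed disc,*
$$\mathbb E\,\Big|\frac1{\gamma L^d}\sum_j f\Big(\frac{z_j-x}{\gamma}\Big)-\frac1{4\pi}\int_{|\operatorname{Im}\zeta|<2\pi\nu}f(\zeta)\,d^2\zeta\Big|\le C\gamma^{1/(800d)}\|\Delta f\|_1 .$$

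**Theorem 2 (edge).** *Assume (2) and let $V$ be Gaussian. Let $D$ be an open disc whose closure lies in $\{|\operatorname{Im}\zeta|>2\pi\nu\}$. Then $\rho(x+\gamma D)\le\exp(-\gamma^{-c})$ for some $c>0$.*

The two-dimensional tail is governed by a pair of counter-propagating beams on $\mathbb R^2$:
$$\begin{aligned}(-i\partial_1-\partial_2^2+iU_0)\,a+iU_2\,b&=\omega a,\\ (i\partial_1-\partial_2^2+iU_0)\,b+i\overline{U_2}\,a&=\omega b.\end{aligned}\tag{3}$$
Here $U_0\in L^2$ is real and $U_2\in L^2$ is complex. Let $\mathcal I$ be the infimum of the cost $\int(\frac12U_0^2+|U_2|^2)$ over all pairs for which (3), with $\omega=i$, has a nonzero distributional solution $a,b\in L^2\cap L^4$.

**Theorem 3 (tail).** *We have $0<\mathcal I<\infty$. In the setting of Theorem 2, let $d=2$ and $|x|\ne2$, and put $u=\inf_D|\operatorname{Im}\zeta|$. Then*
$$\lim_{\gamma\to0}\sqrt\gamma\,\log\rho(x+\gamma D)=-\mathcal I\,\alpha(x)\sqrt{u-\pi\nu},\qquad \alpha(x)^2=\frac{|x|(16-x^2)}8 .$$

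Previous treatments of the tail assumed a spherically symmetric optimal fluctuation [2], or used an instanton of the $\sigma$-model [3]. Both concern the continuum, and [3] includes a stronger real potential. In two dimensions both give an exponent of order $x\tau$, that is, of order $1/\gamma$. Theorem 3 shows that the tail of (1) is far heavier. Its exponent is attained by gratings of length $\gamma^{-1}$ and width $\gamma^{-1/2}$. Even without a symmetry assumption, the optimal fluctuation method would give $\sqrt u$ in place of $\sqrt{u-\pi\nu}$ (Lemma 7). The typical disorder supplies the remaining gain.

On the mathematical side, Hall and Ho [5] computed the eigenvalue distribution when $V$ is replaced by a free semicircular element. For real potentials, self-consistent equations at weak disorder have been justified in [6,7]. As far as we know, none of the three theorems has been proved before. We borrow from [6] the idea of weighting the potential by clean resolvents and treating the result as a random matrix. Our main probabilistic tool is the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel [8]. The Schatten bound and determinant argument are lattice analogues of those of Frank and Sabin [9]. Tubes were used for deterministic complex potentials by Bögli and Cuenin [10], and the two-beam ansatz appears in one dimension in [2].

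The theory of [8] does not apply to (1) directly, because its small parameter is not small for this model. We get around this by separating a thin set of Fourier modes of $V$. The other modes act as a free field with overwhelming probability. The separated modes are typically negligible, but in two dimensions they carry the whole large deviation.

We first fix notation. Constants $C,c>0$ may depend on all fixed data, but not on $\gamma$ or $L$. We write $\lambda=\log(1/\gamma)$, and call a quantity *negligible* if it is smaller than every power of $\gamma$. Most of the work takes place on the *small torus*, of side $\ell=2\lceil\gamma^{-3}\rceil$, with Hamiltonian $H_\ell$. Momentum integrals and sums over the Brillouin zone have total mass one. We use the Combes–Thomas bound: a nearest-neighbour resolvent of norm at most $1/s$, with $s\le1$, has entries at most $2s^{-1}e^{-cs|n-m|}$.

Let $g(w)=\int\nu(E)\,dE/(E-w)$ and $g=g(x+i0)$, so that $\operatorname{Im}g=\pi\nu$. On the small torus, for $w$ near $x$ with $\operatorname{Im}w\ge\gamma^2$,
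$$(A-w)^{-1}_{00}=g+O(|w-x|^{1/3}).\tag{4}$$
Indeed, the left side differs negligibly from $g(w)$. For $d=2$ the density of states is smooth near $x$, and for $d\ge3$ its Fourier transform $J_0(2t)^d$ is $O(|t|^{-3/2})$.

For $d=2$ we need the shape of the Fermi curve $\varepsilon(k)=x$. Take $x<0$, the other sign being symmetric. In normal and tangential components at a point $k$ of the curve,
$$\varepsilon(k+q)=x+v_Fq_\parallel+\mu q_\perp^2+O(|q_\parallel||q|+|q|^3),$$
and direct differentiation gives
$$v_F^2\mu=2|x|(1-\cos k_1\cos k_2)\ge\alpha(x)^2 ,\tag{5}$$
with equality for $k_1=k_2$. In particular the curvature never vanishes.

For $\gamma\le\theta\le1$ define the weight
$$R_\theta=\big((A-x)^2+\theta^2\big)^{-1/2},\qquad R=R_\gamma .$$
We write $R(n)$ for its kernel, $\hat R$ for its symbol, and $\|M\|_R=\|R^{-1/2}MR^{-1/2}\|$. The Schatten classes are denoted by $S_p$.

**Lemma 1.** *On the small torus:*

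*(a) $R(0)\le C\lambda$ and $\hat R*\hat R*\hat R\le\gamma^{-1+1/(5d)}$.*

*(b) If $d=2$, then $\|\hat R*\hat R\|_2\le C\lambda^3$ and $\hat R*\hat R*\hat R\le\gamma^{-7/20}$.*

*(c) If $d=2$, then $\|R_\theta^{1/2}WR_\theta^{1/2}\|_{S_4}\le C\theta^{-1/4}\|W\|_2$ for every potential $W$. By duality, $\|R_\theta^{1/2}\|_{2\to4}=\|R_\theta^{1/2}\|_{4/3\to2}\le C\theta^{-1/8}$.*

*Proof.* The symbol is analytic in a strip of width $c\gamma$, so on $\mathbb Z^d$ we have $|R_\theta(n)|\le C\gamma^{-1}e^{-c\gamma|n|}$. The convolutions in (a) and (b) are the Fourier transforms of $R(n)^2$ and $R(n)^3$. Periodisation changes the quantities to be bounded negligibly, so we may work on $\mathbb Z^d$. There $R(0)\le C\lambda$ and $\sum_nR(n)^2\le C/\gamma$, because the density of states is bounded near $x$. We claim that
$$|R(n)|\le C\lambda(1+|n|)^{-1/2}.\tag{6}$$

For $d=2$, stationary phase bounds the Fourier transform of each energy shell near $x$ by $C(1+|n|)^{-1/2}$. The rest of the symbol is uniformly smooth, and (6) follows.

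For $d\ge3$, the time representation gives
$$|R(n)|\le\frac1\pi\int K_0(\gamma|t|)\prod_j|J_{n_j}(2t)|\,dt .$$
The product is exponentially small in $|n|$ when $|t|\le|n|_\infty/4$. Elsewhere we use $K_0\le C\lambda$ and apply the standard bound $|J_m(t)|\le C|t|^{-1/4}\big||t|-|m|\big|^{-1/4}$ to three factors. This gives (6).

Splitting the sum at $|n|=r=\gamma^{-1/(2d)}$, we obtain $\sum|R(n)|^3\le C\lambda^3r^d+C\lambda r^{-1/2}/\gamma$. This proves (a).

For $d=2$, (6) and the exponential decay give $\|\hat R*\hat R\|_2^2=\sum R(n)^4\le C\lambda^5$. The triple convolution is an integral over momenta $k^1+k^2+k^3=p$. Put $\delta=\gamma^{1/3}$ and divide it into three regions.

- Where some $|\varepsilon(k^j)-x|>\delta$, the contribution is at most $C\lambda^2/\delta$.
- Where some $|\nabla\varepsilon(k^i)\wedge\nabla\varepsilon(k^j)|>\delta$, fix the third momentum and use $\varepsilon(k^i),\varepsilon(k^j)$ as coordinates. The multiplicity is bounded by Bézout's theorem, so the contribution is at most $C\lambda^3/\delta$.
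- Elsewhere, curvature and central symmetry force $k^2,k^3=\pm k^1+O(\delta)$. Then $p$ is within $C\delta$ of $3k^1$ or $\pm k^1$, so $k^1$ lies in boundedly many discs of radius $C\delta$. On these $\hat R$ has $L^2$ norm at most $C(\delta/\gamma)^{1/2}$. By Cauchy–Schwarz the contribution is at most $C\lambda^3(\delta/\gamma)^{1/2}$.

The total is at most $C\lambda^3\gamma^{-1/3}$, which proves (b).

For (c) we may take $W\ge0$ and bound $\|W^{1/2}R_\theta W^{1/2}\|_{S_4}$, first on $\mathbb Z^2$. We use the dyadic argument of Tomas [11]. Let $P_s$ be the spectral projection onto $|A-x|\le s$. Then $R_\theta\le C+C\sum_s s^{-1}P_s$, summed over dyadic $s$ between $\theta$ and a small constant.

Cut the kernel of $P_s$ smoothly into pieces $P_{s,r}$ supported at $1+|n|\asymp r$, with $r$ dyadic. The entries of $P_{s,r}$ are at most $Csr^{-1/2}$. Its symbol is an average of the indicator of the shell on scale $1/r$, so its norm is at most $C\min(sr,1)$. These two numbers bound the bilinear map $(f,h)\mapsto fP_{s,r}h$ from $\ell^2\times\ell^2$ to $S_2$ and from $\ell^\infty\times\ell^\infty$ to the bounded operators, respectively. Interpolation gives
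$$\|W^{1/2}P_{s,r}W^{1/2}\|_{S_4}\le C\big(sr^{-1/2}\min(sr,1)\big)^{1/2}\|W\|_2 .$$
The sum over $r$ is at most $Cs^{3/4}\|W\|_2$, and the sum over $s$ gives (c) on $\mathbb Z^2$.

The torus kernel is a sum of nine translates of the kernel on $\mathbb Z^2$ and a negligible remainder. Each translate is controlled by $\|fR_\theta h\|_{S_4}^2\le\|fR_\theta f\|_{S_4}\|hR_\theta h\|_{S_4}$ for $f,h\ge0$. ∎

We next state the random matrix results that we use. Let $X=B_0+\sum_i\xi_iB_i$, with Hermitian $N\times N$ matrices $B_i$ and independent standard Gaussians $\xi_i$. Put
$$\sigma^2=\Big\|\sum_{i\ge1} B_i^2\Big\|,\qquad v=\sup_{\|h\|_2=1}\Big\|\sum_{i\ge1} h_iB_i\Big\|_{S_2}.$$
The free model $X_{\rm free}$ replaces $\xi_i$ by $l_i+l_i^*$. Here the $l_i$ are creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. The vacuum expectation is denoted by $\mathbb E_0$.

- **(F1)** $\mathbb P(\|X-B_0\|>t)\le2Ne^{-ct^2/\sigma^2}$. This also holds for centred sub-Gaussian $\xi_i$ [12]. Moreover $\|X_{\rm free}-B_0\|\le2\sigma$ [8, Lemma 2.5].
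- **(F2)** If $Z$ is a matrix with $\operatorname{Im}Z\ge\delta>0$, then $\|\mathbb E(X-Z)^{-1}-\mathbb E_0(X_{\rm free}-Z)^{-1}\|\le v^2\sigma^2\delta^{-5}$ [8, Theorem 2.8].
- **(F3)** With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C(v\sigma)^{1/2}(\log N)^{3/4}+Cvt$ of that of $X_{\rm free}$ [8, Theorem 2.1]. For a non-Hermitian matrix we apply this to its Hermitian dilation, to bound the least singular value.
- **(F4)** If $\operatorname{Im}Z>0$, the matrix $M=\mathbb E_0(X_{\rm free}-Z)^{-1}$ solves $M^{-1}=B_0-Z-\sum_{i\ge1}B_iMB_i$ [13].

The free version of $V$ is $\mathsf S=\mathsf c+\mathsf c^*$, where $\mathsf c=\sqrt\gamma\sum_n|n\rangle\langle n|\otimes l_n$. For every matrix $M$,
$$\mathsf c^*M\mathsf c=\gamma\operatorname{diag}M.\tag{7}$$

To separate the modes, put $\beta=\gamma^{-2/5}$ if $d=2$ and $\beta=\gamma^{-1+1/(10d)}$ otherwise. Call a momentum $q$ of the small torus *resonant* if $(\hat R*\hat R)(q)>\beta$. This condition is invariant under $q\to-q$. Write $V=V'+V''$, where $V'$ consists of the resonant Fourier modes. For Gaussian $V$, the two parts are independent real Gaussian fields. The same orthogonal change of basis gives $\mathsf S=\mathsf S'+\mathsf S''$.

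**Lemma 2.** *Let $V$ be Gaussian, $X'=R_\theta^{1/2}V'R_\theta^{1/2}$ and $X''=R_\theta^{1/2}V''R_\theta^{1/2}$. Then*
$$\sigma(X')^2\le\gamma^{1/(10d)},\qquad v(X'')^2\le\gamma\beta\le\gamma^{1/(10d)} .$$
*Both $\sigma(X'')^2$ and $\sigma(X'+X'')^2$ are at most $C\lambda\gamma/\theta$.*

*Proof.* The operator $\mathbb E[V'R_\theta V']$ is translation invariant, with symbol
$$\gamma\,1_{\rm res}*\hat R_\theta\le\gamma\beta^{-1}\hat R*\hat R*\hat R .$$
Multiplying by $\|R_\theta\|\le1/\theta$ and using Lemma 1 gives the first bound. Bounding the indicator by $1$ gives the last two. Finally,
$$\|R_\theta^{1/2}hR_\theta^{1/2}\|_{S_2}^2=\int|\hat h|^2\,(\hat R_\theta*\hat R_\theta),$$
which is at most $\beta\|h\|_2^2$ when $h$ has no resonant modes. ∎

We also need to control very small singular values. Here the time-reversal symmetry $H^T=H$ enters. Let $s_j$ be the singular values of $H-z$, and put $N_z(s)=L^{-d}\,\mathbb E\,\#\{j:s_j\le s\}$.

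**Lemma 3.** *Let $G=(H-z)^{-1}$. Conditionally on the potential away from $n$ and $m$,*
$$\mathbb P(|G_{nm}|>t)\le C/(\sqrt\gamma\,t).$$
*This remains true if bonds are deleted or a deterministic potential is added. Moreover $N_z(s)\le C(s/\sqrt\gamma)^{1/(3d+1)}$.*

*Proof.* The quantity $1/G_{nn}-iV_n$ does not depend on $V_n$, which settles the case $n=m$. Let $G^{(n)}$ be the resolvent with site $n$ removed. The Schur complement formula and $G_{nm}=G_{mn}$ give
$$G_{nm}^2=G_{nn}\big(G_{mm}-G^{(n)}_{mm}\big).$$
This reduces the general case to the diagonal one.

For an integer $b\le L$, cut the torus into boxes with sides between $b$ and $2b$. This is a perturbation of rank at most $CL^d/b$. If $b>L$, make no cut. By the entrywise bound, a given piece has a singular value at most $s$ with probability at most $Cb^{3d}s/\sqrt\gamma$. Hence $N_z(s)\le C/b+Cb^{3d}s/\sqrt\gamma$, and we optimise over $b$. ∎

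With these preparations we can justify the saddle point of [1].

*Proof of Theorem 1.* Let $z=x+\gamma\zeta$, with $\zeta=\zeta_1+i\zeta_2$ in the given disc. As in [1] we use the Hermitised operator
$$\mathcal H=(A-x-\gamma\zeta_1)\sigma_1+(\gamma\zeta_2-V)\sigma_2 ,$$
where $\sigma_1,\sigma_2$ are Pauli matrices. Put $\kappa=1/(400d)$ and $\eta=\gamma^{1+\kappa}$, and define
$$\Phi=L^{-d}\,\mathbb E\sum_j\log s_j,\qquad\Phi_\eta=\tfrac12L^{-d}\,\mathbb E\sum_j\log(s_j^2+\eta^2).$$
By translation invariance and cyclicity of the trace, the $2\times2$ block $Q=\mathbb E(\mathcal H-i\eta)^{-1}_{00}$ has the form $iq_0+q_1\sigma_1+q_2\sigma_2$ with real coefficients. They satisfy
$$q_0=L^{-d}\,\mathbb E\sum_j\frac{\eta}{s_j^2+\eta^2},\qquad\nabla_\zeta\Phi_\eta=\gamma(-q_1,q_2).\tag{8}$$
By Combes–Thomas, computing $Q$ on the small torus changes it negligibly. Let $Q_{\rm free}$ be the same block with $\mathsf S$ in place of $V$. It has the same form. We claim that
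$$Q=Q_{\rm free}+O(\gamma^\kappa).\tag{9}$$

Put $\theta=\gamma^{1-\kappa}$ and $X=R_\theta^{1/2}\mathcal HR_\theta^{1/2}$. For $0\le\delta\le\frac14$ let
$$\mathcal G^\delta=R_\theta^{1/2}(X-i\eta R_\theta-i\delta)^{-1}R_\theta^{1/2},$$
so that $\mathcal G^0=(\mathcal H-i\eta)^{-1}$. The operator $X-i\theta R_\theta$ is the unitary $R_\theta((A-x)\sigma_1-i\theta)$ plus a remainder. By (F1) and Lemma 2, the remainder has norm at most $\frac12$ outside an event of negligible probability. In the free model this bound always holds. When it holds and $(X-i\eta R_\theta-i\delta)\phi=h$, we have
$$\tfrac14\|\phi\|\le\|h\|+\theta\|R_\theta\phi\|,\qquad \theta^2\|R_\theta\phi\|^2\le\theta\langle\phi,R_\theta\phi\rangle\le\frac\theta\eta\|h\|\|\phi\| .$$
The last inequality comes from the imaginary part of $\langle\phi,h\rangle$. Hence
$$\|(X-i\eta R_\theta-i\delta)^{-1}\|\le C\gamma^{-2\kappa}.\tag{10}$$
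On the exceptional event the norm is still at most $C/\eta$.

Take $\delta=\gamma^{6\kappa}$ and recall that $R_\theta(0)\le C\lambda$. We pass from $Q$ to $Q_{\rm free}$ in five steps.

1. Replace $\mathcal G^0$ by $\mathcal G^\delta$. By (10) the error is $O(\lambda\gamma^{2\kappa})$.
2. Replace the $\xi_n$ one at a time by Gaussians in $\ell^{-d}\sum_m\mathcal G^\delta_{mm}$. For every potential, diagonal blocks of $\mathcal G^\delta$ are $O(\lambda/\delta)$ and squared row and column norms are $O(\lambda/(\gamma\delta^2))$. So each third derivative in $V_n$ is $O(\ell^{-d}\lambda^3\gamma^{-1}\delta^{-4})$. Since the first two moments agree, the total error is $O(\lambda^3\gamma^{1/2}\delta^{-4})$.
3. Delete $V'$. By (F1) and Lemma 2 the error is $O(\lambda^2\gamma^{1/(20d)}\delta^{-2})$.
4. Replace $V''$ by $\mathsf S''$. By (F2) and Lemma 2 the error is $O(\lambda^2\gamma^{1/(10d)}\delta^{-5})$.
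5. Restore $\mathsf S'$ and remove $\delta$, with errors as in steps 3 and 1.

This proves (9).

Now let $q_0>0,q_1,q_2$ denote the coefficients of $Q_{\rm free}$. By (F4), $Q_{\rm free}$ is the diagonal block of $[(A-x_*)\sigma_1+y_*\sigma_2-i\eta_*]^{-1}$, where
$$x_*=x+\gamma(\zeta_1-q_1),\qquad y_*=\gamma(\zeta_2-q_2),\qquad\eta_*=\eta+\gamma q_0 .$$
With $w_*=x_*+i(y_*^2+\eta_*^2)^{1/2}$, inversion of the $2\times2$ symbol gives
$$q_1+i(q_0^2+q_2^2)^{1/2}=(A-w_*)^{-1}_{00},\qquad\zeta_2=q_2\,(2+\gamma^\kappa/q_0).\tag{11}$$
By (10), $|w_*-x|\le\gamma^{1/2}$. So by (4) the first quantity in (11) equals $g+O(\gamma^{1/6})$.

The second equation shows that $q_2$ has the sign of $\zeta_2$ and that $|q_2|\le|\zeta_2|/2$. If $q_0\ge\gamma^{\kappa/2}$, it gives $q_2=\zeta_2/2+O(\gamma^{\kappa/2})$. Otherwise the first equation gives $|q_2|=\pi\nu+O(\gamma^{\kappa/2})$. These are the two saddle points of [1]. In both cases
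$$q_0\le C,\qquad q_1=\operatorname{Re}g+O(\gamma^{\kappa/2}),\qquad q_2=F'(\zeta_2)+O(\gamma^{\kappa/2}),$$
where $F'(t)=\operatorname{sgn}(t)\min(|t|/2,\pi\nu)$. By (9) the same holds for $Q$.

It remains to remove $\eta$. By (8), $N_z(\eta)\le C\eta$. Combine this with Lemma 3 and the elementary inequality
$$\tfrac12\log(1+\eta^2/s^2)\le\frac{\eta^2}{s^2+\eta^2}+\log_+(\eta/s).$$
We obtain
$$0\le\Phi_\eta-\Phi\le C\eta+\int_0^\eta N_z(s)\frac{ds}s\le C\eta\lambda .$$
Integrating the gradient in (8) therefore gives
$$\Phi=\text{const}+\gamma\big[F(\zeta_2)-\zeta_1\operatorname{Re}g\big]+O(\gamma^{1+\kappa/2}).\tag{12}$$

The determinant is affine in each $\xi_n$, and $\sup_{a\in\mathbb C}\operatorname{Var}\log|\xi_n-a|<\infty$. By the Efron–Stein inequality, $L^{-d}\log|\det(H-z)|$ has standard deviation $O(L^{-d/2})=O(\gamma^4)$. Now insert (12) into
$$\sum_jf\Big(\frac{z_j-x}\gamma\Big)=\frac1{2\pi}\int\Delta f(\zeta)\log|\det(H-x-\gamma\zeta)|\,d^2\zeta .$$
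Since $F''$ equals $\frac12$ on $|t|<2\pi\nu$ and vanishes outside, the theorem follows. ∎

We turn to the exterior of the strip. From now on $V$ is Gaussian. By the symmetry $V\to-V$, we may take $D$ in the upper half-plane. The next lemma says that the nonresonant disorder shifts the spectral parameter by $\gamma g$, even in the presence of a rare fluctuation $W$. The factorisation in its proof is a Fock space device familiar from [13].

**Lemma 4.** *Let $\omega$ lie in a fixed compact subset of $\{\operatorname{Im}\omega>\pi\nu\}$, let $w=x+\gamma\omega$, and let $0\le t\le1$. Let $W$ be a deterministic real potential on the small torus, and put $M=(A+iW-w)^{-1}$. Assume either that $W=0$, or that $d=2$, $\|W\|_2\le B\gamma^{1/4}$ and $\|M\|_R\le B$ for a fixed $B$. Then*
$$\big\|(A+iW+itV''-w-t^2\gamma g)^{-1}\big\|_R\le\lambda^2$$
*except with probability at most $\exp(-1/(\gamma\beta\lambda^3))$.*

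*Proof.* Let $M_0=(A-w)^{-1}$. Its symbol is bounded in modulus by $C\hat R$, so $\|M_0\|_R\le C$. For $d=2$, Lemma 1(b) also gives $\|M_0\delta_n\|_4\le C\lambda^2$. The resolvent identity, Lemma 1(c) and Hölder's inequality then yield
$$\|R^{-1/2}(M-M_0)\delta_n\|_2\le C\gamma^{-1/8}\|W\|_2\|M_0\delta_n\|_4\le\gamma^{1/9}.$$
We also have $\|M_0\delta_n\|_2^2=\operatorname{Im}(M_0)_{nn}/\operatorname{Im}w$. Together with (4), these facts show under either assumption that
$$\max_n|M_{nn}-g|\le\gamma^{1/10},\qquad \varrho:=\gamma\max_n\|M\delta_n\|_2^2=\frac{\pi\nu}{\operatorname{Im}\omega}+o(1)\le1-c .\tag{13}$$

By (7),
$$A+iW+it\mathsf S-w-t^2\gamma\operatorname{diag}M=(1+it\,\mathsf c^*M)\,M^{-1}\,(1+itM\mathsf c).\tag{14}$$
Again by (7), $\mathsf c^*M^*R^{-1}M\mathsf c\le C\gamma\lambda$ and $\mathsf c^*M^*M\mathsf c\le\varrho$. Consequently
$$\|R^{-1/2}(M\mathsf c)^jR^{1/2}\|^2\le C\lambda\varrho^{\,j-1}\qquad(j\ge1).$$
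The same holds with $M^*=\overline M$ in place of $M$. So the outer factors of (14) are inverted by Neumann series, and the inverse of (14) has $R$-norm at most $C\lambda$.

Now replace $\operatorname{diag}M$ by $g$ and $\mathsf S$ by $\mathsf S''$. After weighting by $R^{1/2}$ on both sides, these changes have norm $O(\gamma^c)$, by (13), (F1) and Lemma 2. The weighted free operator therefore keeps an inverse of norm at most $C\lambda$. Finally apply (F3) with deviation parameter $(\gamma\beta\lambda^3)^{-1/2}$. By Lemma 2 the least singular value drops by at most $O(\lambda^{-3/2})$, which proves the lemma. ∎

We shall use the following consequence. If $\|R^{1/2}YR^{1/2}\|\le\lambda^{-3}$, then $iY$ can be added to the operator in Lemma 4, and the inverse still has ordinary norm at most $2\lambda^2/\gamma$. By (F1) and Lemma 2,
$$\mathbb P\big(\|R^{1/2}V'R^{1/2}\|>\lambda^{-3}\big)\le\exp(-\gamma^{-c}).\tag{15}$$
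The next lemma converts resolvent bounds on the small torus into eigenvalue counts in any larger volume.

**Lemma 5.** *If $\mathbb P(\|(H_\ell-z)^{-1}\|>\gamma^{-3/2})\le p\le\gamma$, then the disc of radius $\gamma^2$ about $z$ has $\rho$-measure at most $C\ell^dp\log(1/p)$.*

*Proof.* Choose $\chi\ge0$ supported in a centred cube of side $\ell/2$, with $\|\chi\|_2=1$ and $\|\nabla\chi\|_2\le C/\ell$. Its translates satisfy $\sum_m\chi_m^2=1$. Call the cube of side $\ell$ about $m$ *bad* if its periodised Hamiltonian has resolvent norm above $\gamma^{-3/2}$ at $z$. If $\psi$ vanishes on all bad cubes, then
$$\gamma^3\|\psi\|^2\le\sum_m\|(H-z)\chi_m\psi\|^2\le2\|(H-z)\psi\|^2+C\ell^{-2}\|\psi\|^2 .$$
By the min–max principle, $N_z(3\gamma^2)\le\ell^dp$.

Suppose that $r$ eigenvalues lie within $\gamma^2$ of $z$. By Weyl's inequality, the product of the $r$ smallest singular values is at most $\gamma^{2r}$. Hence $r\le\sum_j\log_+(3\gamma^2/s_j)$. The measure of the disc is therefore at most $\int_0^{3\gamma^2}N_z(s)\,ds/s$, and Lemma 3 completes the estimate. ∎

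*Proof of Theorem 2.* For $z=x+\gamma\zeta$ with $\zeta\in\overline D$, apply Lemma 4 with $W=0$, $t=1$ and $\omega=\zeta-g$. Then add $iV'$ using (15). This gives the hypothesis of Lemma 5 with $p=\exp(-\gamma^{-c})$. Finally, cover $x+\gamma D$ by $C\gamma^{-2}$ discs of radius $\gamma^2$. ∎

To find the exact exponent we must know which potentials $W$ give the clean lattice an eigenvalue at height of order $\gamma$. For the rest of the argument $d=2$ and $|x|\ne2$. Lemmas 6 and 7 concern the small torus. We first show that, at the relevant cost, approximate eigenvalues are close to true ones.

**Lemma 6.** *Fix $B,\delta>0$ and a compact subset $\Omega$ of the upper half-plane. If $\|W\|_2\le B\gamma^{1/4}$, then $A+iW$ has at most $C$ eigenvalues in $x+\gamma\Omega$. Moreover $\|(A+iW-w)^{-1}\|_R\le C$ whenever $w\in x+\gamma\Omega$ is at distance at least $\delta\gamma$ from its spectrum.*

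*Proof.* For $w=x+\gamma\omega$ put $K(\omega)=iR^{1/2}W(A-w)^{-1}R^{-1/2}$. Then
$$R^{-1/2}(A+iW-w)^{-1}R^{-1/2}=R^{-1}(A-w)^{-1}(1+K)^{-1}.$$
Both $\|R^{-1}(A-w)^{-1}\|$ and, by Lemma 1(c), $\|K\|_{S_4}$ are bounded locally uniformly in $\omega$. The regularised determinant $\mathcal D(\omega)=\det_4(1+K)$ is holomorphic and vanishes exactly at the eigenvalues. Both $|\mathcal D|$ and $|\mathcal D|\,\|(1+K)^{-1}\|$ are at most $\exp(C(1+\|K\|_{S_4})^4)$ [14].

The operator $K(is)$ is similar to $R_{s\gamma}^{1/2}WR_{s\gamma}^{1/2}$ times a unitary, and this product has $S_4$ norm at most $CBs^{-1/4}$. So $|\mathcal D(is)|\ge\frac12$ for a fixed large $s$. The functions $\mathcal D$ thus form a normal family none of whose limits vanishes identically. By Hurwitz's theorem they have boundedly many zeros in $\Omega$, and they are bounded below on $\Omega$ at distance $\delta$ from their zeros. ∎

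The substitution $(a,b,U_2)\to(e^{isr_1}a,\,e^{-isr_1}b,\,e^{2isr_1}U_2)$ shifts $\omega$ in (3) by the real number $s$. The dilation $(r_1,r_2)\to(sr_1,\sqrt s\,r_2)$, with the potentials multiplied by $s$, multiplies $\omega$ by $s$ and the cost by $\sqrt s$. So the infimum of the cost at eigenvalue $\omega$ is $\mathcal I\sqrt{\operatorname{Im}\omega}$. We put
$$J(\omega)=\mathcal I\,\alpha(x)\sqrt{\operatorname{Im}\omega}.$$

**Lemma 7.** *Let $\operatorname{Im}\omega>0$.*

*(a) $0<\mathcal I<\infty$.*

*(b) Let $E>J(\omega)$ and $\delta>0$. For small $\gamma$ there is a real $W$, supported in $|n|\le C/\gamma$, such that $\frac12\|W\|_2^2\le E\sqrt\gamma$ and $A+iW$ has an eigenvalue within $\delta\gamma$ of $x+\gamma\omega$.*

*(c) Suppose that, along a sequence $\gamma\to0$, real potentials with $\frac12\|W\|_2^2\le E\sqrt\gamma$ give $A+iW$ eigenvalues $x+\gamma\omega_\gamma$ with $\omega_\gamma\to\omega$. Then $E\ge J(\omega)$.*

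*Proof that $\mathcal I<\infty$.* Take $U_0=0$ and $U_2=U=e^{-|\mathbf r|^2/T^2}$. Let $G_\pm$ be the Fourier multipliers $(\pm p_1+p_2^2-\omega)^{-1}$, with $\operatorname{Im}\omega>\frac12$. For any shift $\mathbf q$,
$$\int|G_+(\mathbf p)G_-(\mathbf p+\mathbf q)|\,dp_1\le C\big(1+|p_2^2+(p_2+q_2)^2-q_1-2\operatorname{Re}\omega|\big)^{-3/4}.\tag{16}$$
The integral of the right side over $p_2$ is uniformly bounded. Hence $\|G_\pm^{1/2}UG_\mp^{1/2}\|_{S_2}^2\le CT^2$. The operator $\mathcal B=G_+^{1/2}UG_-UG_+^{1/2}$ is therefore trace class, and $\log|\det(1+\mathcal B)|\le CT^2$.

For $\omega=is$ with $s>1$ we have $\|\mathcal B\|\le s^{-2}$, so the logarithm of the determinant can be expanded in traces. In momentum space, $T^{-2}\operatorname{tr}\mathcal B^m$ is the integral of
$$\int\prod_{j=1}^{2m}G_\pm(\mathbf p+\mathbf q_j/T)\,\frac{d^2p}{4\pi^2},$$
with alternating signs, against a fixed Gaussian weight of mass $\pi/2m$ in the shifts. By (16) and dominated convergence, the shifts can be dropped as $T\to\infty$. Now $G_+G_-=-[p_1^2+(s+ip_2^2)^2]^{-1}$. With $b_m=\int(1+t^2)^{-m}dt\asymp m^{-1/2}$, we obtain
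$$\lim_{T\to\infty}T^{-2}\log\det(1+\mathcal B)=-\frac{e^{-i\pi/4}}{8\pi}\,s^{3/2}\sum_{m\ge1}\frac{b_mb_{2m-1}}{m^2}\,s^{-2m}.$$
The second derivative of this function diverges as $s\downarrow1$.

If the determinants had no zeros in $\operatorname{Im}\omega>\frac12$, their normalised logarithms would be holomorphic there, with real parts bounded above. They would form a normal family, and a limit would continue the displayed function through $s=1$. So for some $T$ there is a zero, and hence a nonzero $h$ with $(1+\mathcal B)h=0$.

Then $a=G_+^{1/2}h$ and $b=-iG_-Ua$ solve (3), and $a=-iG_+Ub$. Both lie in $L^2\cap L^4$, because the one-dimensional Strichartz inequality shows that $G_\pm$ maps $L^2$ into $L^2\cap L^6$. Thus $\mathcal I<\infty$.

*Proof of (b), and that $\mathcal I>0$.* Since $\ell$ is even, the spectrum of $A+iW$ is symmetric under $w\to-\overline w$. So here and in (c) we may assume $x<0$. For $k$ on the Fermi curve introduce the slow coordinates
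$$\mathbf r=\big(\gamma n_\parallel/v_F,\ \sqrt{\gamma/\mu}\;n_\perp\big).$$
In these coordinates a site occupies the area $h=\gamma^{3/2}/(v_F\sqrt\mu)$. For $\varphi\in C_c^\infty$, Taylor expansion gives
$$(A-x)\,e^{\pm ik\cdot n}\varphi(\mathbf r)=\gamma e^{\pm ik\cdot n}\big[(\mp i\partial_1-\partial_2^2)\varphi+O(\sqrt\gamma)\big],\tag{17}$$
with the error supported in a bounded set of $\mathbf r$. Since $|x|\ne0,2,4$, the momenta $2k$ and $4k$ stay away from $2\pi\mathbb Z^2$. So smooth envelopes modulated by $1$, $e^{2ik\cdot n}$ and $e^{-2ik\cdot n}$ are asymptotically orthogonal.

Take $k=(k_0,k_0)$ with $0<k_0<\pi/2$, so that $v_F\sqrt\mu=\alpha(x)$. Choose a normalised solution of (3) with cost below $E/\alpha(x)$. Mollify $a,b$ and then cut them off, and approximate $U_0,U_2$ in $L^2$. For any $\delta'>0$ this gives functions in $C_c^\infty$ which solve (3) up to errors $e'+e''$, with $e',e''\in C_c^\infty$ and $\|e'\|_{4/3}+\|e''\|_2\le\delta'$. With these functions put
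$$W=\gamma\big(U_0+U_2e^{2ik\cdot n}+\overline{U_2}e^{-2ik\cdot n}\big),$$
$$\psi=ae^{ik\cdot n}+be^{-ik\cdot n}-i\gamma\,\frac{U_2ae^{3ik\cdot n}+\overline{U_2}be^{-3ik\cdot n}}{\varepsilon(3k)-x}.$$
The denominator equals $8\sin k_0\sin2k_0\ne0$, and the last term cancels the third harmonics of $iW\psi$.

For small $\gamma$ we have $\frac12\|W\|_2^2\le E\sqrt\gamma$ and $\|R^{-1/2}\psi\|\ge c\gamma^{-1/4}$. Use (17), with Lemma 1(c) for $e'$ and $\|R\|\le1/\gamma$ for the other errors. This gives
$$\|R^{1/2}(A+iW-x-\gamma\omega)\psi\|\le C(\delta'+o(1))\gamma^{-1/4}.$$
The constant in Lemma 6 does not depend on $\delta'$. So for small $\delta'$ there is an eigenvalue within $\delta\gamma$ of $x+\gamma\omega$, which proves (b).

At such an eigenvalue $\|K\|\ge1$. By Lemma 1(c) this forces $\|W\|_2\ge c\gamma^{1/4}$, with $c$ independent of $E$. Hence $\mathcal I>0$.

*Proof of (c).* Let $\psi$ be a normalised eigenvector with eigenvalue $w=x+\gamma\omega_\gamma$. Choose $\theta$ to be a fixed multiple of $\gamma$ such that $\|R_\theta^{1/2}WR_\theta^{1/2}\|\le\frac12$. Then
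$$\tfrac12\|R_\theta^{-1/2}\psi\|\le\|R_\theta^{1/2}(A+iW-x-i\theta)\psi\|\le C\sqrt\gamma .$$
Also $\operatorname{Im}w=\langle\psi,W\psi\rangle\le\|W\|_2\|\psi\|_4^2$. With Lemma 1(c) these give
$$\|R^{-1/2}\psi\|\le C\sqrt\gamma,\qquad c\gamma^{3/8}\le\|\psi\|_4\le C\gamma^{3/8}.\tag{18}$$

We first locate a tube on which $\psi$ concentrates. By Lemma 1(c), the part of $\psi$ outside the shell $|\varepsilon-x|\le\theta$ has $\ell^4$ norm at most $C\theta^{-1/8}\sqrt\gamma$. Enlarge the constant $\theta/\gamma$ so that this is less than half the lower bound in (18).

Cut the shell into consecutive caps of length $\sqrt\theta$, and let $\psi_j$ be the corresponding Fourier pieces of $\psi$. Group the caps into boundedly many short arcs. For one arc, $\|\sum\psi_j\|_4\ge c\gamma^{3/8}$. Within an arc the sums of two caps have bounded overlap, by the lemma of Fefferman and Córdoba [15]. Hence
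$$\Big\|\sum_j\psi_j\Big\|_4^4\le C\sum_{i,j}\|\psi_i\psi_j\|_2^2 .$$
Cap $i$ meets any reflected translate of cap $j$ in measure at most $C\theta^{3/2}/(1+|i-j|)$. By Cauchy–Schwarz, $\|\psi_i\psi_j\|_2^2$ is at most this measure times $\|\psi_i\|_2^2\|\psi_j\|_2^2$. It is also at most $\|\psi_i\|_\infty^2\|\psi_j\|_2^2$. Splitting the sum at $|i-j|=T$ gives
$$c\gamma^{3/2}\le C\theta^{3/2}/T+CT\max_j\|\psi_j\|_\infty^2 .$$
Take $T$ large and translate the torus. Then $|\psi_j(0)|\ge c\gamma^{3/4}$ for some $j$. Let $k$ be a point of the Fermi curve in that cap.

Regard functions on the fundamental square about $0$ as step functions of $\mathbf r$. Along a subsequence, $k$ converges and there are weak limits
$$h^{-1/2}e^{-ik\cdot n}\psi\rightharpoonup a,\qquad h^{-1/2}e^{ik\cdot n}\psi\rightharpoonup b,\qquad W/\gamma\rightharpoonup U_0,\qquad e^{-2ik\cdot n}W/\gamma\rightharpoonup U_2 .$$
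By (18), $a,b\in L^2\cap L^4$. Bessel's inequality for the three modulations, together with (5), gives
$$\int\big(\tfrac12U_0^2+|U_2|^2\big)\le E/\alpha(x).$$
Along a further subsequence the rescaled cap converges to a piece of a parabolic strip. The rescaled kernel of the projection onto it then converges in $L^2$: it converges locally uniformly, and its norm converges by Plancherel's identity. Its pairing with $h^{-1/2}e^{-ik\cdot n}\psi$ is $h^{-1/2}\psi_j(0)$, which stays away from zero. So $a\ne0$.

It remains to show that the limits solve (3). Test the eigenvalue equation against $\gamma^{-1}h^{1/2}e^{\pm ik\cdot n}\varphi(\mathbf r)$, with $\varphi\in C_c^\infty$. By (17) the kinetic terms converge.

For the potential term write $\psi=\psi^++\psi^-+\psi^{\rm far}$. Here $\psi^\pm$ is cut off by $\chi(\mathbf p/T)$, where $\mathbf p$ is the rescaled momentum measured from $\pm k$, and $\chi$ is a smooth bump equal to $1$ on the unit disc. For fixed $T$, the envelopes of $\psi^\pm$ converge locally uniformly to $a_T=\chi(-i\nabla/T)a$ and $b_T=\chi(-i\nabla/T)b$. They contribute $U_0a_T+U_2b_T$ and $U_0b_T+\overline{U_2}a_T$. As $T\to\infty$ these become the potential terms of (3).

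The contribution of $\psi^{\rm far}$ is at most $C\|\varphi\psi^{\rm far}\|_2$. The lattice Fourier transform of $\varphi(\mathbf r)$ is dominated by a summable combination of normalised indicators of translates of the rectangle
$$\Pi=\{|q_\parallel|\le\gamma,\ |q_\perp|\le\sqrt\gamma\}.$$
By Cauchy–Schwarz and (18), $\|\varphi\psi^{\rm far}\|_2^2$ is therefore at most a constant times the largest average of $\gamma\hat R\,1_{\rm far}$ over a translate of $\Pi$. Here "far" means $|\mathbf p|\ge T$ relative to both $k$ and $-k$. For large $T$ there are three cases.

- The translate is within $T^{1/3}\sqrt\gamma$ of $\pm k$. Then $|p_2|\le CT^{1/3}$, so far points have $|p_1|\ge T/2$ and $|\varepsilon-x|\ge cT\gamma$. The average is $O(1/T)$.
- On the whole translate $|\varepsilon-x|\ge\sqrt\gamma$. The average is at most $\sqrt\gamma$.
- Otherwise the translate is within $C\sqrt\gamma$ of the Fermi curve, and curvature gives $|\partial_\perp\varepsilon|\ge cT^{1/3}\sqrt\gamma$ on it. Integrating along the long side bounds the average by $CT^{-1/3}\log T$.

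So the far contribution vanishes when $\gamma\to0$ and then $T\to\infty$. Thus (3) holds, and $E/\alpha(x)\ge\mathcal I\sqrt{\operatorname{Im}\omega}$. ∎

We can now combine the rare fluctuation with the random background. Since $\operatorname{Im}g=\pi\nu$, the exponent claimed in Theorem 3 is $\inf_{\zeta\in D}J(\zeta-g)$.

*Proof of Theorem 3, upper bound.* Let $0<E<\inf_DJ(\zeta-g)$. By Lemma 7(c) and compactness, there is $\delta>0$ with the following property for small $\gamma$. No real $W$ with $\frac12\|W\|_2^2\le E\sqrt\gamma$ gives $A+iW$ an eigenvalue within $\delta\gamma$ of $x+\gamma(\overline D-g)$. By Lemma 6, all these $W$ satisfy the hypotheses of Lemma 4 with one constant $B$.

A set of standard Gaussian measure at least $\frac12$ has an $r$-neighbourhood of measure at least $1-e^{-r^2/2}$. Apply this to the complement of the event in (15). Except with probability $e^{-E/\sqrt\gamma}$, we can then write
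$$V'=W+Y,\qquad\tfrac12\|W\|_2^2\le E\sqrt\gamma,\qquad\|R^{1/2}YR^{1/2}\|\le\lambda^{-3}.$$
Condition on $V'$ and apply Lemma 4, with $t=1$, to this $W$ and the independent field $V''$. The failure probability is at most $\exp(-\gamma^{-3/5}\lambda^{-3})$, which is much smaller than $e^{-E/\sqrt\gamma}$.

So Lemma 5 applies at every $z\in x+\gamma\overline D$ with $p=2e^{-E/\sqrt\gamma}$. Covering by small discs gives
$$\rho(x+\gamma D)\le\gamma^{-C}e^{-E/\sqrt\gamma}.$$

*Proof of Theorem 3, lower bound.* Fix $\zeta_0\in D$ and $E>J(\zeta_0-g)$. Choose $\delta$ so that the disc of radius $3\delta$ about $\zeta_0$ lies in $D$, and take $W$ from Lemma 7(b) with $\omega=\zeta_0-g$. By Lemma 6 and the pigeonhole principle there is an annulus
$$\mathcal A=\{r\le|\zeta-\zeta_0|\le r+c\},\qquad \delta<r<r+c<2\delta,$$
on which $\|(A+iW-w)^{-1}\|_R\le C$, where $w=x+\gamma(\zeta-g)$.

Apply Lemma 4 and (15) on a net of spacing $\gamma^2$ in $(t,\zeta)$, and note that $\|V\|_\infty\le1$ on the small torus with probability $1-o(1)$. It follows that, with probability $1-o(1)$,
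$$\|(A+iW+itV-w-t^2\gamma g)^{-1}\|\le\gamma^{-3/2}\qquad(0\le t\le1,\ \zeta\in\mathcal A),$$
and also $\|(H_\ell-z)^{-1}\|\le\gamma^{-3/2}$ throughout $x+\gamma D$. On this event no eigenvalue crosses the moving annulus as $t$ goes from $0$ to $1$. So $H_\ell+iW$ has an eigenvalue enclosed by $x+\gamma\mathcal A$, while $H_\ell$ has none in $x+\gamma D$. Let $\mathcal E$ be the intersection of this event with $\{\langle V,W\rangle\le0\}$. Its probability is at least $\frac13$.

Let $\mathbb P$ be the Gaussian law in a square of side $\ell$, let $\mathbb P_0$ be this law conditioned on $\mathcal E$, and let $\mathbb P_1$ be the translate of $\mathbb P_0$ by $W$. Comparing Gaussian densities gives
$$\mathbb P_0\le3\,\mathbb P,\qquad\mathbb P_1\le3e^{E/\sqrt\gamma}\,\mathbb P .$$
Let $0\le\phi\le1$ be smooth, equal to $1$ on the disc enclosed by $x+\gamma\mathcal A$ and to $0$ beyond the annulus, with $\|\Delta\phi\|_1\le C$. On the large torus put $\mathcal N(V)=\sum_j\phi(z_j)$. Place $W$ at the centre of one square of side $\ell$. We claim that, for almost every potential outside that square,
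$$\int\big[\mathcal N(V+W)-\mathcal N(V)\big]\,d\mathbb P_0\ge\tfrac12 .\tag{19}$$

Let $G_L$ and $G_\ell$ be the resolvents on the large torus and on the periodised square. The bracket in (19) equals
$$\frac1{2\pi}\int\Delta\phi\,\log|\det(1+iWG_L(z))|\,d^2z .$$
With $G_\ell$ in place of $G_L$, this integral is at least $1$ on $\mathcal E$. So it suffices to compare the two logarithms at each fixed $z\in x+\gamma\mathcal A$.

Let $\chi$ be the indicator of the concentric square of side $\ell/2$. For $n\in\operatorname{supp}W$,
$$G_L\delta_n=\chi G_\ell\delta_n-G_L[A,\chi]G_\ell\delta_n .$$
On $\mathcal E$, Combes–Thomas gives $\|[A,\chi]G_\ell\delta_n\|\le\exp(-c\gamma^{-3/2})$. By Lemma 3, all entries of $G_L$ within the square are at most $e^{1/\gamma}$, except with $\mathbb P_0$-probability $e^{-1/(2\gamma)}$.

Outside this exceptional event, $G_L-G_\ell$ is negligible on $\operatorname{supp}W$. Moreover $(1+iWG_\ell)^{-1}=1-iW(H_\ell+iW-z)^{-1}$ has norm at most $\gamma^{-C}$. Hence the two logarithms differ negligibly.

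For the exceptional event, note that each determinant and its reciprocal is bounded by $(1+\ell^2m)^{\ell^2}$. Here $m$ is the largest entry within the square of the relevant resolvent, with or without $W$. By Lemma 3, both logarithms have second moment at most $\gamma^{-C}$. By Cauchy–Schwarz the exceptional event contributes negligibly. This proves (19).

Finally put $p=\frac16e^{-E/\sqrt\gamma}$. Then $\mathbb P-p\,\mathbb P_1+p\,\mathbb P_0$ is an absolutely continuous probability measure. Substitute it for $\mathbb P$ successively in $\lfloor L/\ell\rfloor^2$ disjoint squares. By (19), each substitution lowers the expectation of $\mathcal N$ by at least $p/2$. Since $\mathcal N\ge0$, the original expectation is at least $\lfloor L/\ell\rfloor^2p/2$. Therefore
$$\rho(x+\gamma D)\ge c\,\ell^{-2}e^{-E/\sqrt\gamma}.$$
Letting $E\downarrow J(\zeta_0-g)$ and optimising over $\zeta_0\in D$ completes the proof. ∎

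To summarise, under (2) the saddle point of [1] gives the true weak-disorder density of the lattice model, and for Gaussian disorder its boundary is sharp on the scale $1/\tau$. In two dimensions, away from $|x|=2$, the tail exponent is attained by thin gratings along a lattice diagonal. Such a grating must supply the gain $|y|-1/2\tau$. This remains positive at $|y|=1/\tau$, so on the scale $\gamma^{-1/2}$ the exponent jumps at the edge.

We have not evaluated $\mathcal I$ in closed form, nor found the exact exponent for $d\ge3$. The continuum model and the band edges, which govern the long polymers considered in [1], are not covered by these results.
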